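# Identifying the Relevant Nodes Without Composition or Weak Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña et al. (2006) identify the nodes relevant to a target through chains of marginal dependencies, assuming strict positivity, composition and weak transitivity. We show that none of these assumptions is needed when the non-target nodes are binary: $O(n\log n)$ marginal independence tests between sets of nodes always suffice, and pairwise tests suffice when the interactions are pairwise. The same holds for a large class of continuous and mixed distributions. Our theorem contains theirs and settles a conjecture of Geiger and Heckerman. With three states per node, exponentially many tests can be necessary.

## 1 INTRODUCTION

Suppose that a database records a large set $\mathbf U$ of $n$ nodes, but we only care about the conditional distributions of some targets $\mathbf T\subseteq\mathbf U$. A node $X\notin\mathbf T$ is *relevant* if $X\not\perp\mathbf T\mid\mathbf Z$ for some $\mathbf Z\subseteq\mathbf U\setminus\mathbf T\setminus\{X\}$. If we knew the set $\mathbf R$ of relevant nodes, we could discard the other non-target nodes before learning a model. The main theorem of Peña et al. (2006, Theorem 3) says that $X\in\mathbf R$ iff a chain of marginally dependent pairs joins $X$ to a target. It assumes strict positivity, composition and weak transitivity. The first assumption excludes deterministic relations, and the other two fail even for some Ising models (section 5). Those authors also ask for a method that covers conditional Gaussian distributions.

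Our main result, Theorem 4, applies under any one of three conditions: the non-target nodes are binary; the log-density is affine in each non-target node; or weak transitivity holds together with just one of the other two assumptions. In each case, $O(n\log n)$ marginal independence tests identify $\mathbf R$. If, moreover, the interactions involve at most $k$ nodes, then $\mathbf R$ is described by chains of sets of at most $k$ nodes, and $k=2$ gives back the original criterion. We also show that ternary nodes can require $2^{n-2}-1$ tests, even under strict positivity and composition. Hence no efficient test-based method is exact for all conditional Gaussian distributions, whereas ours is exact for the homogeneous ones with binary discrete nodes.

Several earlier works are close to ours. Nilsson et al. (2007) give two polynomial time algorithms under assumptions like those of Peña et al. (2006), and argue that strictly positive distributions in general call for exhaustive search. Peña (2013) reads further dependencies from the graph of marginal dependencies, assuming intersection, composition and weak transitivity. Geiger and Heckerman (1990, 1993) prove that mutually irrelevant nodes lie in independent parts of the domain if the distribution is strictly positive binary or regular Gaussian. They conjecture that positivity and regularity can be dropped. We know of no earlier proof of this. Ryabko (2017) finds the independent parts of a domain with at most $2bn^2$ tests, where $b$ is the number of parts. Kuang et al. (2017) obtain the block structure of a penalized Ising estimate from second moments. The last two works do not address whether every node in the part containing the target is relevant, which is the main difficulty here.

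## 2 PRELIMINARIES

The nodes take values in standard Borel spaces, and $p$ is their joint distribution. We use symmetry, decomposition, weak union and contraction, which hold for every distribution (Pearl 1988). The following properties, stated for disjoint sets and a further single node $W$, need not hold:

- *Composition:* $\mathbf X\perp\mathbf Y\mid\mathbf Z$ and $\mathbf X\perp\mathbf Y'\mid\mathbf Z$ imply $\mathbf X\perp\mathbf Y\cup\mathbf Y'\mid\mathbf Z$.
- *Weak transitivity:* $\mathbf X\perp\mathbf Y\mid\mathbf Z$ and $\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\{W\}$ imply $\mathbf X\perp W\mid\mathbf Z$ or $W\perp\mathbf Y\mid\mathbf Z$.

A set $\mathbf S$ is *closed* if $\mathbf S\perp\mathbf U\setminus\mathbf S$. If $\mathbf S$ and $\mathbf S'$ are closed, then $\mathbf S\cap\mathbf S'$, $\mathbf S\setminus\mathbf S'$ and $\mathbf U\setminus\mathbf S$ are mutually independent, so $\mathbf S\cap\mathbf S'$ is closed. Thus the closed sets form a Boolean algebra. Its atoms are the *blocks* of $p$, and they are mutually independent. The blocks of a subset of $\mathbf U$ are those of its marginal distribution.

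A non-empty set is *inseparable* if it cannot be split into two non-empty independent sets. Every block is inseparable, and every inseparable set lies within one block. Let $\mathbf B$ be the smallest closed set containing $\mathbf T$. Decomposition and weak union give

$$\mathbf R\subseteq\mathbf B\setminus\mathbf T. \tag{1}$$

These facts go back to Geiger and Heckerman (1990, 1993).

A polynomial is *multi-affine* if it has degree at most one in each variable. We call $p$ *multi-affine outside* $\mathbf T$ if the non-target nodes are real-valued and $p$ has a density $\exp f_{\mathbf t}$ with respect to a product of $\sigma$-finite measures $\mu_{\mathbf T}\otimes\bigotimes_{V\notin\mathbf T}\mu_V$. Here, for each state $\mathbf t$ of $\mathbf T$, $f_{\mathbf t}$ is a multi-affine polynomial in the non-target nodes. The measures and the dependence on $\mathbf t$ are unrestricted.

We say that $p$ has *order* $k$ if it has a density $\prod_{|\mathbf A|\le k}\psi_{\mathbf A}$ with respect to a product of $\sigma$-finite measures, one per node, where $\psi_{\mathbf A}\ge0$ depends only on $\mathbf A$ and $E|\ln\psi_{\mathbf A}|<\infty$. The factors may have zeros. Integrability is automatic for finite state spaces.

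## 3 CHARACTERIZING THE RELEVANT NODES

We first study when (1) is an equality, and then how to find $\mathbf B$. The first theorem shows that equality holds for every distribution if the evidence may confine each node to a set of states.

**Theorem 1** *Let $p$ be arbitrary and $X\notin\mathbf T$. Then $X\notin\mathbf B$ iff $X$ and $\mathbf T$ are independent given every event of positive probability of the form $E=\{Z\in E_Z\text{ for all }Z\in\mathbf U\setminus\mathbf T\setminus\{X\}\}$.*

**Proof:** Conditioning on such an event keeps $\mathbf B$ closed, which proves one direction. For the other, merge $\mathbf T$ into one node $T$. We must find a closed set that contains $X$ but not $T$.

Assume first that the state spaces are finite. Give each node $V$ a group $y_V=(y_{V,v})_v$ of indeterminates, one per state, and let

$$P=\sum_{\mathbf u}p(\mathbf u)\prod_V y_{V,\mathbf u_V}.$$

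Obtain $P_X$ from $P$ by setting all of $y_T$ to one, $P_T$ by setting all of $y_X$ to one, and $P_0$ by doing both. Let $\Delta=PP_0-P_XP_T$. If each remaining group $y_Z$ is set to the indicator vector of $E_Z$, the coefficient of $y_{X,x}y_{T,t}$ in $\Delta$ becomes

$$p(x,t,E)\,p(E)-p(x,E)\,p(t,E)=0.$$

Now, $\Delta$ is a quadratic form in each group $y_Z$. A quadratic form that vanishes at every 0/1 vector is zero, as the vectors with one or two non-zero entries show. Applying this to one group at a time gives the polynomial identity $PP_0=P_XP_T$.

Since $P$ is homogeneous of degree one in each group, each of its factors is homogeneous of degree zero or one in each group. Let $F$ be the irreducible factor of degree one in $y_X$. It cannot divide $P_T$, which is non-zero and free of $y_X$. So it divides $P_X$, and is therefore free of $y_T$. The polynomials $F$ and $P/F$ involve complementary sets of groups. Comparing coefficients shows that $p$ is a function of the nodes in $F$ times a function of the other nodes. Hence the nodes in $F$ form the required closed set.

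For general state spaces, suppose that none of the finitely many sets containing $X$ but not $T$ is closed. For each of them, independence fails on some pair of measurable rectangles. Discretize every node by the finite partition generated by the sides of all these rectangles. The discretized distribution inherits the hypothesis and contradicts the finite case. □

The use of a polynomial like $\Delta$ to detect variable-disjoint factors is borrowed from Shpilka and Volkovich (2010). It is also known as a Rayleigh difference (Borcea et al. 2009).

For binary nodes, the events in Theorem 1 are ordinary assignments $\mathbf Z=\mathbf z$. For larger state spaces they are not, and we need another argument. A natural attempt is to fix all the nodes outside a path, but this can fail because every assignment may switch off some edge of the path. The next proof determines exactly how this can happen. Its last step is the classical monotone likelihood ratio argument (Karlin 1968).

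**Theorem 2** *Let real-valued nodes have density $e^f$ with respect to $\bigotimes_V\mu_V$, where $f$ is a multi-affine polynomial and no $\mu_V$ is concentrated on one point. Let $G_f$ be the graph that joins $V$ and $W$ iff $\partial_V\partial_Wf$ is a non-zero polynomial. If distinct nodes $X$ and $Y$ are connected in $G_f$, then $X\not\perp Y\mid\mathbf Z$ for some set $\mathbf Z$ of other nodes.*

**Proof:** Take a counterexample with the fewest nodes. We write $w$ for the variable of $f$ that corresponds to node $W$.

*Step 1: Fixing any other node disconnects $X$ from $Y$.* Let $W\ne X,Y$. For $\mu_W$-almost every $c$, the distribution given $W=c$ has density proportional to $\exp(f|_{w=c})$ and satisfies $X\perp Y\mid\mathbf Z$ for all $\mathbf Z$. By minimality, $X$ and $Y$ are disconnected in the graph of $f|_{w=c}$.

*Step 2: The nodes form layers.* Let $X=V_0,\dots,V_m=Y$ be any shortest path in $G_f$, and let $d_i=\partial_{V_{i-1}}\partial_{V_i}f\neq0$. If $w$ occurs in $d_i$, then $W$ is adjacent to both $V_{i-1}$ and $V_i$. As the path is shortest, $W$ is off the path, and $w$ occurs in at most two of the $d_i$, which must be consecutive.

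Now let $W$ be any node off the path. By Step 1, for almost every $c$ some $d_i$ is divisible by $w-c$. Each $d_i$ has at most one such factor, and $\mu_W$ is not concentrated on one point. Hence $\mu_W$ is concentrated on exactly two points $a_W\neq b_W$, where $w-a_W$ divides $d_i$ and $w-b_W$ divides $d_{i+1}$ for some $1\le i<m$. Being adjacent to $V_{i-1}$ and $V_{i+1}$, the node $W$ is at distance $i$ from $X$.

Let $\mathbf L_i$ be the set of nodes at distance $i$ from $X$. We have shown that $\mathbf L_0=\{X\},\mathbf L_1,\dots,\mathbf L_m=\{Y\}$ partition the nodes. We have also found a linear factor of $d_i$ for every variable that occurs in it. Therefore

$$d_i=c_i\prod_{W\in\mathbf L_{i-1}\setminus\{V_{i-1}\}}(w-b_W)\prod_{W\in\mathbf L_i\setminus\{V_i\}}(w-a_W) \tag{2}$$

for a constant $c_i\ne0$.

*Step 3: Consecutive layers interact through a single product.* By (2), the monomial $M_i=\prod_{W\in\mathbf L_{i-1}\cup\mathbf L_i}w$ has coefficient $c_i$ in $f$. So every choice of one node per layer is a shortest path, and (2) holds for it. The constants do not depend on the path. Indeed, for $W$ off the path, the coefficient of $M_i/w$ in $f$ is $-c_ia_W$ if $W\in\mathbf L_i$, and $-c_ib_W$ if $W\in\mathbf L_{i-1}$.

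This defines $a_W$ and $b_W$ for all the nodes in layers of size at least two. For a node that is alone in its layer, put $a_W=b_W=0$. Let

$$\alpha_i=\prod_{W\in\mathbf L_i}(w-a_W),\qquad\beta_i=\prod_{W\in\mathbf L_i}(w-b_W).$$

By (2), and because non-consecutive layers are not adjacent, $f-\sum_ic_i\beta_{i-1}\alpha_i$ has zero mixed derivative in any two nodes from different layers. Thus

$$f=\sum_{i=1}^m c_i\beta_{i-1}\alpha_i+\sum_{i=0}^m g_i, \tag{3}$$

where $g_i$ depends only on $\mathbf L_i$.

*Step 4: Dependence passes through every layer.* For two states $\ell,\ell'$ of $\mathbf L_i$, consider

$$(\alpha_i(\ell)-\alpha_i(\ell'))\,(\beta_i(\ell)-\beta_i(\ell')). \tag{4}$$

This product never changes sign, and it is non-zero on a set of positive measure. For a layer with one node, this holds because $\alpha_i=\beta_i=w$. For a larger layer, $\alpha_i$ is non-zero only at the state $(b_W)_W$ and $\beta_i$ only at the state $(a_W)_W$, so (4) is non-zero exactly when $\ell$ and $\ell'$ are these two states.

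Let $h_i=E[\arctan Y\mid\mathbf L_0,\dots,\mathbf L_i]$. We show by downward induction that $h_i$ is almost surely a bounded, strictly monotone function of $\beta_i$. This is clear for $i=m$. Assume it for some $i\ge1$. By (3), the law of $\mathbf L_i$ given the earlier layers is $\nu_\theta\propto e^{\theta\alpha_i}\nu$, where $\theta=c_i\beta_{i-1}$ and $\nu$ is a fixed measure equivalent to $\bigotimes_{W\in\mathbf L_i}\mu_W$. For any $\theta<\theta'$ at which these laws are defined,

$$E_{\theta'}h_i-E_\theta h_i=\frac{\operatorname{Cov}_\theta\big(h_i,\,e^{(\theta'-\theta)\alpha_i}\big)}{E_\theta\,e^{(\theta'-\theta)\alpha_i}}.$$

A covariance is half the expected product of the differences between two independent copies. By the property of (4), the right-hand side is therefore non-zero, and its sign does not depend on $\theta$ or $\theta'$. So $h_{i-1}=E_\theta h_i$ is strictly monotone in $\beta_{i-1}$, which completes the induction.

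In particular, $E[\arctan Y\mid X]$ is strictly monotone in $X$, which is not constant. Hence $X\not\perp Y$, a contradiction. □

We now turn to finding $\mathbf B$. Let $\mathbf M_k$ be the smallest superset of $\mathbf T$ that contains every inseparable set of at most $k$ nodes that it meets. The next theorem adapts the principle that a log-linear distribution is determined by its marginals on the interaction sets (Csiszár 1975). For Ising models, it is a population counterpart of the rule of Kuang et al. (2017).

**Theorem 3** *If $p$ has order $k$, then $\mathbf M_k=\mathbf B$.*

**Proof:** Clearly $\mathbf M_k\subseteq\mathbf B$, so we show that $\mathbf M_k$ is closed. If $|\mathbf A|\le k$, each block of $\mathbf A$ lies inside or outside $\mathbf M_k$. Hence

$$\mathbf A\cap\mathbf M_k\perp\mathbf A\setminus\mathbf M_k. \tag{5}$$

Write a state as $(x,y)$, where $x$ is its part in $\mathbf M_k$. Draw $(x,y)$ and $(x',y')$ independently from $p$, and let

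$$L=\frac{p(x,y')\,p(x',y)}{p(x,y)\,p(x',y')}.$$

By (5), the four states in this ratio have the same law on every $\mathbf A$ with $|\mathbf A|\le k$. Expanding $\ln p=\sum\ln\psi_{\mathbf A}$ gives $E\ln L=0$. Also $EL\le1$, since the numerator integrates to one. As $L-1-\ln L\ge0$ with equality only at $L=1$, we get $L=1$ almost surely. The numerator and denominator are both probability densities, so they agree almost everywhere. Integrating out $x'$ and $y'$ gives $p(x,y)=p(x)p(y)$. □

We can now prove the main result.

**Theorem 4** *Assume at least one of the following:*

- *(a) Every node outside $\mathbf T$ is binary.*
- *(b) $p$ is multi-affine outside $\mathbf T$.*
- *(c) $p$ satisfies weak transitivity, and either composition or strict positivity.*

*Then $\mathbf R=\mathbf B\setminus\mathbf T$. Moreover:*

- *(i) $\mathbf R$ can be identified with at most $(n-1)(\lceil\log_2n\rceil+2)$ marginal independence tests between sets of nodes.*
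- *(ii) Suppose that $p$ has order $k$, or that $k=2$ and $p$ satisfies composition. Then a node $X\notin\mathbf T$ is relevant iff there are inseparable sets $\mathbf A_1,\dots,\mathbf A_r$ of at most $k$ nodes each such that $X\in\mathbf A_1$, consecutive sets intersect, and $\mathbf A_r$ meets $\mathbf T$.*

**Proof:** We first prove the reverse of (1). Under (a), it is immediate from Theorem 1.

Assume (b). Constant nodes are blocks by themselves, so we may delete the non-target ones. Let $X\notin\mathbf R\cup\mathbf T$. For all $\mathbf t$ outside a null set, the distribution given $\mathbf T=\mathbf t$ has density proportional to $\exp f_{\mathbf t}$ and, for every $\mathbf Z$, the law of $X$ given $\mathbf Z$ in it has a version that does not depend on $\mathbf t$. Fix such a $\mathbf t$, and let $\mathbf S$ be the connected component of $X$ in $G_{f_{\mathbf t}}$.

For any other such $\mathbf t'$, replace $\mathbf T$ by a node $D\in\{0,1\}$ and consider the density proportional to $e^f$, where $f=f_{\mathbf t}+d\,(f_{\mathbf t'}-f_{\mathbf t})$. In it, $X\perp D\mid\mathbf Z$ for all $\mathbf Z$. By Theorem 2, $X$ and $D$ are disconnected in $G_f$. Since $G_f$ contains $G_{f_{\mathbf t}}$, no node of $\mathbf S$ is adjacent to $D$. That is, $f_{\mathbf t'}-f_{\mathbf t}$ does not involve $\mathbf S$. So the log-density of $p$ is a function of $\mathbf S$ plus a function of $\mathbf U\setminus\mathbf S$. Hence $\mathbf S$ is closed and $X\notin\mathbf B$.

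Assume (c) with strict positivity. Theorem 2 of Peña et al. (2006) states that $\mathbf R\cup\mathbf T$ is then the union of the components that meet $\mathbf T$ in the minimal undirected independence map of $p$. This set is closed, so it contains $\mathbf B$.

Assume (c) with composition. Every node in $\mathbf M_2$ is independent of every node outside it, so $\mathbf M_2$ is closed and equals $\mathbf B$. Given $X_1\in\mathbf B\setminus\mathbf T$, take a shortest chain $X_1,\dots,X_r$ of marginally dependent pairs that ends in $\mathbf T$. Non-consecutive nodes in it are independent. Let $\mathbf K_j=\{X_2,\dots,X_{j-1}\}$. We show by induction that $X_1\not\perp X_j\mid\mathbf K_j$, the case $j=2$ being given. By composition, $X_{j+1}\perp\{X_1\}\cup\mathbf K_j$. Hence $X_1\perp X_{j+1}\mid\mathbf K_j$. Also $X_j\not\perp X_{j+1}\mid\mathbf K_j$, since contraction would otherwise give $X_j\perp X_{j+1}$. Weak transitivity now yields $X_1\not\perp X_{j+1}\mid\mathbf K_{j+1}$. The case $j=r$ shows that $X_1\in\mathbf R$.

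Statement (ii) says that $\mathbf R=\mathbf M_k\setminus\mathbf T$. It follows from Theorem 3 and the previous paragraph.

For (i), we compute the blocks by inserting the nodes one at a time. Suppose that $X$ is added to a set $\mathbf V$ whose blocks are known. A new block that does not contain $X$ is inseparable and closed in $\mathbf V$, so it is an old block. Thus each old block either survives or merges with $X$. A union of old blocks is closed in $\mathbf V\cup\{X\}$ iff all of them survive, and this is one marginal test.

Test the union of the old blocks not yet known to merge. If it is not closed, locate a merging block by bisection and repeat. Each merger costs at most $1+\lceil\log_2n\rceil$ tests, and each insertion after the first costs one more. There are at most $n-1$ mergers in total, which gives the bound. □

Theorem 3 of Peña et al. (2006) is the special case of (c) and (ii) in which composition and strict positivity both hold. The induction used for (c) is a form of the path argument of Peña (2013), and we only add that it needs no intersection property. The substance of Theorem 4 lies in (a) and (b). These conditions, and the order, survive conditioning on a state of finite-valued context nodes. So the theorem can be applied to each such state, even if different states have different independencies.

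Our methods perform finitely many tests, so they are consistent whenever the tests are. One may still fear that, without composition, cancellations make the required marginal dependencies too weak to detect. The next theorem bounds this effect for pairwise models. Bresler (2015) proves a related non-cancellation property around a single node of an Ising model. Let $\delta(V,W)$ be the total variation distance between $p(V,W)$ and $p(V)p(W)$, and let $I$ denote mutual information.

**Theorem 5** *Let the state spaces be finite, and let $\ln p=\sum_V\phi_V+\sum_{VW\in G}\phi_{VW}$ for real-valued functions $\phi$ and a graph $G$ of maximum degree $d\geq1$. Suppose that every edge satisfies $\max\phi_{VW}-\min\phi_{VW}\le\lambda$ and $I(V;W\mid\mathbf U\setminus\{V,W\})\ge\gamma>0$. Then the blocks of $p$ are the connected components of the graph of pairs with $\delta(V,W)\ge\tau$, where $\tau=\gamma/(2d^2\lambda)$.*

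**Proof:** The components of $G$ are closed, and pairs with $\delta>0$ lie in a common block. So it suffices to show that if $m\ge1$ edges of $G$ leave a set $\mathbf S$, then one of them has $\delta\ge\tau$.

Greedily select at least $m/(2d^2)$ of these edges, no two of which share a node or are joined by an edge. Given all the unselected nodes, the selected pairs are mutually independent. The chain rule therefore gives $I(\mathbf S;\mathbf U\setminus\mathbf S)\ge\gamma m/(2d^2)$.

Let $q=p(\mathbf S)p(\mathbf U\setminus\mathbf S)$. Adding the reverse Kullback-Leibler divergence gives

$$I(\mathbf S;\mathbf U\setminus\mathbf S)\le\sum_{\mathbf u}(p-q)(\ln p-\ln q)=\sum_{VW}(E_p\phi_{VW}-E_q\phi_{VW})\le\lambda\sum_{VW}\delta(V,W).$$

The last two sums run over the $m$ edges, because terms that depend on only one side have equal means under $p$ and $q$. Comparing the two bounds finishes the proof. □

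If each node has at most $s$ states, Hoeffding's inequality and a union bound show that $18\tau^{-2}(s^2\ln2+2\ln n+\ln(1/\eta))$ independent samples estimate every pairwise marginal within distance less than $\tau/6$, with probability at least $1-\eta$. Thresholding the estimates of $\delta$ at $\tau/2$ then recovers $\mathbf B$. For binary nodes it thus recovers $\mathbf R$ from a sample of size logarithmic in $n$.

## 4 DISCUSSION ON THE CONDITIONS

Condition (a) allows deterministic relations, hidden nodes and any selection mechanism. Condition (c) covers all Gaussian distributions, including singular ones. For these, conditional independence means zero conditional covariance, which gives composition. Conditioning on one more node changes that covariance by an outer product, which gives weak transitivity.

Condition (b) covers the auto-models of Besag (1974), with density proportional to $\prod_Vh_V(v)\exp\sum\theta_{VW}vw$. They include Ising, Poisson, exponential and truncated Gaussian networks, and networks that mix these types. If their second moments are finite they have order two, so the original pairwise algorithm is correct for them at every parameter value.

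Condition (b) also covers the homogeneous conditional Gaussian distributions (Lauritzen and Wermuth 1989) whose non-target discrete nodes are binary. Their log-density is $g(\mathbf d)+h(\mathbf d)^\top\mathbf y-\mathbf y^\top K\mathbf y/2$. The squares can be absorbed into the measures $\mu_V$, and every function of binary variables is multi-affine.

The following theorem shows that (a) cannot be extended to three states by any efficient test-based method. Since strictly positive multinomial distributions are conditional Gaussian, it also rules out such a method for that whole family.

**Theorem 6** *For every $n\ge3$ there is a family of strictly positive distributions satisfying composition, with one target and at most three states per node, on which any deterministic algorithm that identifies $\mathbf R$ from conditional independence tests needs at least $2^{n-2}-1$ tests in the worst case.*

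**Proof:** Let $m=n-2$. The nodes are $T,X\in\{-1,1\}$ and $Z_1,\dots,Z_m\in\{-1,0,1\}$. Define

$$p(t,x,z)=\frac{1+t\,a(z)+x\,b(z)}{4\cdot3^m},\qquad a=\varepsilon\Big(\sum_iz_i+g\Big),\qquad b=\frac12\prod_i(1-z_i^2),$$

where $\varepsilon=1/(m+2)$. The distribution $p_0$ has $g=0$. For each non-empty $S\subseteq\{1,\dots,m\}$, the distribution $p_S$ has

$$g=\prod_{i\in S}z_i^2\prod_{i\notin S}\Big(z_i^2-\frac23\Big).$$

In all cases $|a|<1$, $|b|<1$ and $ab=0$, so $p$ is strictly positive. The $Z_i$ are independent and uniform.

Let a subscript $J$ on $a$, $b$ or $g$ denote the conditional expectation given $\mathbf Z_J$. Then $p(t,x,z_J)\propto1+ta_J+xb_J$. Here $a_J=\varepsilon(\sum_{i\in J}z_i+g_J)$, the function $g_J$ is even in each coordinate, and $b_J$ is positive at $z_J=0$ and zero elsewhere. So $T\perp X\mid\mathbf Z_J$ iff $a_Jb_J\equiv0$, that is, iff $g_J(0)=0$. This always holds in $p_0$. In $p_S$, an index contributes a zero factor to $g_J(0)$ iff it is in both $S$ and $J$ or in neither. Hence the independence fails in $p_S$ exactly when $J$ is the complement of $S$.

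The following dependencies hold in every member of the family, for every set $K$ of further indices.

1. $T$ and $Z_i$ are dependent given $\mathbf Z_K$, with or without $X$. Changing $z_i$ from $-1$ to $1$ raises the conditional probability of $T=1$ by $\varepsilon$.
2. $X$ and $Z_i$ are dependent given $\mathbf Z_K$, with or without $T$. At $z_K=0$, the conditional probability of $X=1$ exceeds $1/2$ for $z_i=0$ and equals $1/2$ for $z_i=1$.
3. $Z_i$ and $Z_j$ are dependent given $\mathbf Z_K$ and $T$, with or without $X$. On $z_i,z_j\in\{-1,1\}$, their table is proportional to $c+t\varepsilon(z_i+z_j)$ for a constant $c$, and this has determinant $-4\varepsilon^2$.
4. $Z_i$ and $Z_j$ are dependent given $\mathbf Z_K$ and $X$. At $z_K=0$, their table is constant except for the entry $(0,0)$.

By decomposition, the only non-trivial independencies are those that mention only the $Z_i$, all of which hold, and the statements $T\perp X\mid\mathbf Z_J$ found above. These satisfy composition. Moreover, $p_S$ and $p_0$ differ on exactly one test, up to symmetry, and this test is different for each $S$. As $X$ is relevant in every $p_S$ but not in $p_0$, a correct algorithm must perform all $2^m-1$ of these tests on $p_0$. □

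Likewise, (b) cannot be relaxed to let both the mean and the variance of a Gaussian node vary freely. Let $T$ and $X$ be independent and uniform on $\{0,1\}$. Given them, let $Y$ be Gaussian with precision $\kappa=1+t+x$ and mean $\rho(t-x)/\kappa$, where $\rho^2=\ln(4/3)$. The joint density is proportional to $c_{tx}\exp(\rho(t-x)y-\kappa y^2/2)$, where $c_{tx}=\sqrt\kappa\exp(-\rho^2(t-x)^2/(2\kappa))$. Since $c_{00}c_{11}=\sqrt3=c_{01}c_{10}$, we have $T\perp X\mid Y$. So $X$ is irrelevant to $T$, although $Y$ depends on both and there is a single block. In such cases our methods still return $\mathbf B$, and by Theorem 1 every node in it matters for some set-valued evidence.

Finally, Geiger and Heckerman (1990; 1993, Theorems 12 and 13) conjecture two properties of binary and Gaussian distributions without positivity or regularity. One is that relevance between single nodes is transitive. This follows from Theorem 4, because two nodes are then mutually relevant iff they share a block. The other, called propositional transitivity, is the next theorem.

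**Theorem 7** *Let $p$ be any binary or Gaussian distribution, let $w_1\ne w_2$ be in the support of a node $W$, and let $\mathbf V=\mathbf U\setminus\{W\}$. Suppose that $\mathbf S_0,\mathbf S_1,\mathbf S_2\subseteq\mathbf V$ are closed in $p(\mathbf V)$, $p(\mathbf V\mid w_1)$ and $p(\mathbf V\mid w_2)$, respectively. Then $\mathbf C=\bigcap_i\mathbf S_i$ or $\mathbf D=\bigcap_i(\mathbf V\setminus\mathbf S_i)$ is closed in $p$.*

**Proof:** Let $X\in\mathbf C$ and $Y\in\mathbf D$. Then $X\perp Y\mid\mathbf Z$ for every $\mathbf Z$. This follows from $\mathbf S_0$ if $W\notin\mathbf Z$, and from $\mathbf S_1$ and $\mathbf S_2$ otherwise. In the Gaussian case we use that conditional covariances do not depend on the state of $W$. By Theorem 4, $X$ and $Y$ lie in different blocks.

So one of the two sets, say $\mathbf C$, misses the block of $W$. Any block that meets $\mathbf C$ is then independent of $W$, and is thus inseparable in all three distributions. It therefore lies in each $\mathbf S_i$. Hence $\mathbf C$ is a union of blocks. □

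## 5 AN EXAMPLE

We give an Ising model that is covered by Theorem 4 but violates both composition and weak transitivity. All nodes take the values $\pm1$. Let $\ell(a,b,c)=\ln(2\cosh(a+b+c+1))$. In the multi-affine expansion of $\ell$, the coefficient of $abc$ is $\theta=\frac18\ln(\cosh4/\cosh^42)\ne0$. Let

$$q(t,x,w,z)\propto\exp\big(\theta tw(1+z)+\theta xw(1-z)\big),$$

so that $Z$ decides whether $W$ interacts with $T$ or with $X$. Composition fails, because $Z$ is independent of $T$ and of $W$ but not of $\{T,W\}$. Weak transitivity fails too, because $T\perp X\mid Z$ and $T\perp X\mid\{Z,W\}$, while $W$ depends on both $T$ and $X$ given $Z$.

Now add two conditionally independent children $H_1$ and $H_2$, with conditional probabilities

$$e^{h_1(t+w+z+1)-\ell(t,w,z)}\qquad\text{and}\qquad e^{h_2(x+w-z+1)-\ell(x,w,-z)}.$$

The cubic terms cancel, so the resulting distribution $p$ is an Ising model on six nodes. It inherits both violations from its marginal $q$. Its graph is connected, so all five non-target nodes are relevant to $T$ by Theorem 2. By Theorem 4, the pairwise search finds all of them.

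If $H_1$ and $H_2$ are hidden, we observe $q$, which has order three. The pairwise search now returns $\{W,X\}$ and misses $Z$. The search with $k=3$ recovers $Z$ through the inseparable set $\{T,W,Z\}$.

## 6 CONCLUSIONS

For binary and multi-affine distributions, the relevant nodes are exactly the non-target nodes that share a block with a target. This removes the need for composition and weak transitivity, and in the binary case for strict positivity as well. The number of tests needed jumps from $O(n\log n)$ for binary nodes to exponential for ternary nodes.

Two limitations remain. The tests in Theorem 4(i) may involve many nodes, so they are few but need not be data efficient. Small tests are guaranteed only under bounded order or composition. Also, counting the possible outputs gives a lower bound of only $n-|\mathbf T|$ tests for binary nodes, and we do not know whether the logarithmic factor is necessary.

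**References**

Besag, J.: Spatial Interaction and the Statistical Analysis of Lattice Systems. Journal of the Royal Statistical Society B 36 (1974) 192-236.

Borcea, J., Brändén, P., Liggett, T. M.: Negative Dependence and the Geometry of Polynomials. Journal of the American Mathematical Society 22 (2009) 521-567.

Bresler, G.: Efficiently Learning Ising Models on Arbitrary Graphs. In Proceedings of the 47th ACM Symposium on Theory of Computing (2015).

Csiszár, I.: I-Divergence Geometry of Probability Distributions and Minimization Problems. Annals of Probability 3 (1975) 146-158.

Geiger, D., Heckerman, D.: Separable and Transitive Graphoids. In Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence (1990). arXiv:1304.1145.

Geiger, D., Heckerman, D.: Dependence and Relevance: A Probabilistic View. Manuscript (1993). arXiv:1611.02126.

Karlin, S.: Total Positivity. Stanford University Press (1968).

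Kuang, Z., Geng, S., Page, D.: A Screening Rule for $\ell_1$-Regularized Ising Model Estimation. In Advances in Neural Information Processing Systems 30 (2017) 720-731.

Lauritzen, S. L., Wermuth, N.: Graphical Models for Associations between Variables, Some of Which Are Qualitative and Some Quantitative. Annals of Statistics 17 (1989) 31-57.

Nilsson, R., Peña, J. M., Björkegren, J., Tegnér, J.: Consistent Feature Selection for Pattern Recognition in Polynomial Time. Journal of Machine Learning Research 8 (2007) 589-612.

Pearl, J.: Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann (1988).

Peña, J. M.: Reading Dependencies from Covariance Graphs. International Journal of Approximate Reasoning 54 (2013). arXiv:1010.4504.

Peña, J. M., Nilsson, R., Björkegren, J., Tegnér, J.: Identifying the Relevant Nodes Without Learning the Model. In Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence (2006). Posted on arXiv in 2012.

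Ryabko, D.: Independence Clustering (Without a Matrix). arXiv:1703.06700 (2017).

Shpilka, A., Volkovich, I.: On the Relation between Polynomial Identity Testing and Finding Variable Disjoint Factors. In Proceedings of the 37th International Colloquium on Automata, Languages and Programming (2010).
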